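\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{argmin}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\begin{document}

\title{On the low noise risk of misspecified least squares\\ over arbitrary convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noisy vector is projected onto a closed convex set that need not contain its mean. Fang and Guntuboyina found the low noise limit of the risk of this estimator for polyhedral sets and left the general case open. We treat every closed convex set. Under Gaussian noise, the normalized excess risk converges if and only if a local statistical dimension, defined through Steiner's formula, exists, and the two are then equal. The misspecified risk is obtained by differentiating along the normal ray. The projection need not be directionally differentiable, and the estimator need not have a limiting distribution. We also give necessary and sufficient conditions for the limits to exist under all noise laws, and for the polyhedral formula to remain valid. The limits always exist for semialgebraic sets, and fail to exist for a typical compact convex set.
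\end{abstract}

\section{Introduction}

Suppose that we observe
\[
Y=\theta^*+\sigma Z,
\]
where $\theta^*\in\R^n$ is unknown, $\sigma>0$, $\E Z=0$ and $\E\norm Z^2<\infty$. We call the distribution of any such $Z$ a \emph{noise law}. Given a nonempty closed convex set $\C\subseteq\R^n$, the constrained least squares estimator is the Euclidean projection $\hat\theta(Y)\coloneqq\Pi_\C(Y)$. The set $\C$ is a polyhedron for the constrained LASSO and for isotonic regression. It is curved for ridge, group sparsity, nuclear norm and positive semidefinite constraints.

When $\theta^*\in\C$, one formula describes the low noise risk for all of these sets. Oymak and Hassibi \cite{OH} showed that
\begin{equation}\label{eq:OH}
\lim_{\sigma\downarrow0}\sigma^{-2}\E\norm{\hat\theta(Y)-\theta^*}^2=\delta(T_\C(\theta^*)).
\end{equation}
Here $T_\C(\theta)$ is the closure of $\bigcup_{\alpha>0}\alpha(\C-\theta)$, and $\delta(T)\coloneqq\E\norm{\Pi_T(Z)}^2$ is the statistical dimension \cite{ALMT} of a closed convex cone $T$, computed under the law of $Z$.

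When $\theta^*$ may lie outside $\C$, write $\theta_0\coloneqq\Pi_\C(\theta^*)$ and $v\coloneqq\theta^*-\theta_0$. Accuracy is then measured by the \emph{misspecified risk} and the \emph{excess risk},
\[
M(\hat\theta,\theta^*)\coloneqq\E\norm{\hat\theta(Y)-\theta_0}^2,
\qquad
E(\hat\theta,\theta^*)\coloneqq\E\norm{\hat\theta(Y)-\theta^*}^2-\norm v^2 .
\]
Bellec \cite{Bellec} bounded both by $\sigma^2\delta(T_\C(\theta_0))$. Fang and Guntuboyina \cite[Theorem 3.1]{FG} proved that if $\C$ agrees with a polyhedron near $\theta_0$, then
\begin{equation}\label{eq:FG}
\lim_{\sigma\downarrow0}\sigma^{-2}M(\hat\theta,\theta^*)
=\lim_{\sigma\downarrow0}\sigma^{-2}E(\hat\theta,\theta^*)=\delta(\K),
\qquad \K\coloneqq T_\C(\theta_0)\cap v^\perp .
\end{equation}
They also showed that \eqref{eq:FG} is false for the Euclidean ball, and discussed the obstacles to a general result \cite[Section 5.1]{FG}.

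One route beyond polyhedra is the delta method: if $\Pi_\C$ has directional derivatives at $\theta^*$, they determine both limits. These derivatives are well studied. They are known for polyhedric sets \cite{Haraux} and for second order regular sets \cite{BCS}, and Noll \cite{Noll} characterized their existence by variational second derivatives of the boundary. Brunel \cite{Brunel} recently used them to obtain limit laws for constrained $M$-estimators. However, they need not exist \cite{Shapiro}. The delta method gives no information in that case, and it gives no necessary condition for the risks to converge.

Our main result, Theorem~\ref{thm:main}, makes no assumption on $\C$ beyond closedness and convexity. For Gaussian noise it gives
\begin{equation}\label{eq:intro}
\lim_{\sigma\downarrow0}\sigma^{-2}E(\hat\theta,\theta^*)=\lim_{\rho\downarrow0}\sum_{k=0}^n k\,\nu_k(\rho),
\end{equation}
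where $\nu_0(\rho),\dots,\nu_n(\rho)$ are the coefficients in Steiner's formula for $\C$, localized to the ball of radius $\rho$ around $\theta^*$. Each limit in \eqref{eq:intro} exists exactly when the other does. The theorem also shows, for any noise law, that the limits of $M$ and $E$ along the normal ray determine each other. Finally, it characterizes the pairs $(\C,\theta^*)$ for which either risk converges under all noise laws, and those for which \eqref{eq:FG} holds. Both \eqref{eq:OH} and \eqref{eq:FG} are special cases.

Section~\ref{sec:background} introduces the geometric objects, and Section~\ref{sec:main} contains the theorem and its proof. Section~\ref{sec:examples} gives examples, including one in which both Gaussian risks converge although the estimator has no limit law. Section~\ref{sec:discussion} concerns nonexistence of the limits, polyhedral approximation and the maximum normalized risk. The lemmas are proved in the appendix.

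\section{Background and Notation}\label{sec:background}

We write $B_\rho(x)$ for a closed ball and $d(x,A)$ for the distance from $x$ to $A$. Put $F\coloneqq\C-\theta_0$ and $\theta_t\coloneqq\theta_0+tv$ for $t\ge0$, so that $\theta_1=\theta^*$.

The projection $\Pi_F$ is $1$-Lipschitz and satisfies
\begin{equation}\label{eq:opt}
\inner{y-\Pi_F(y),x-\Pi_F(y)}\le0\qquad\text{for all }x\in F.
\end{equation}
In particular $\inner{v,x}\le0$ on $F$, and $\Pi_\C(\theta_t)=\theta_0$ for all $t\ge0$. The function
\[
\psi(y)\coloneqq\max_{x\in F}\{2\inner{y,x}-\norm x^2\}
\]
is convex, the maximum is attained at $\Pi_F(y)$, and $\nabla\psi=2\Pi_F$. Also $0\le\psi(tv+y)\le\norm y^2$ for $t\ge0$. Define
\[
P_\sigma(z)\coloneqq\frac{\Pi_F(v+\sigma z)}{\sigma},\qquad
\ell_\sigma(z)\coloneqq\norm{P_\sigma(z)}^2-\frac2\sigma\inner{v,P_\sigma(z)},\qquad
\psi_\sigma(z)\coloneqq\frac{\psi(v+\sigma z)}{\sigma^2}.
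\]
Then $\sigma^{-2}M(\hat\theta,\theta^*)=\E\norm{P_\sigma(Z)}^2$ and $\sigma^{-2}E(\hat\theta,\theta^*)=\E\ell_\sigma(Z)$. Taking $x=0$ in \eqref{eq:opt} gives
\begin{equation}\label{eq:dom}
\norm{P_\sigma(z)}^2\le\ell_\sigma(z)\le2\inner{z,P_\sigma(z)}-\norm{P_\sigma(z)}^2\le\norm z^2 .
\end{equation}

Nonempty closed sets $A_j$ \emph{converge} to a closed set $A$ if $d(x,A_j)\to d(x,A)$ for all $x$. Equivalently, every point of $A$ is a limit of points $x_j\in A_j$, and all cluster points of sequences $x_j\in A_j$ lie in $A$. Every sequence of closed sets containing the origin has a convergent subsequence \cite[Chapter 4]{RW}.

\paragraph{Local statistical dimension.}
For $0<s\le1$, let $\Phi_s(y)\coloneqq\Pi_\C(y)+s(y-\Pi_\C(y))$. This map moves each point toward $\C$, multiplying its distance by $s$. Let $J(y)$ be the Jacobian matrix of $\Pi_\C$, which exists almost everywhere. The next lemma is a form of the local Steiner formula \cite[Section 4.2]{Schneider}.

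\begin{lemma}\label{lem:steiner}
For each $\rho>0$ there is a unique probability vector $(\nu_0(\rho),\dots,\nu_n(\rho))$ such that
\[
\frac{\vol\Phi_s(B_\rho(\theta^*))}{\vol B_\rho(\theta^*)}=\sum_{k=0}^n\nu_k(\rho)s^{n-k},\qquad0<s\le1 .
\]
Its mean $D(\rho)\coloneqq\sum_kk\,\nu_k(\rho)$ equals the average of $\tr J$ over $B_\rho(\theta^*)$.
\end{lemma}

We define the \emph{local statistical dimension} of $\C$ at $\theta^*$ by
\[
\delta_\C(\theta^*)\coloneqq\lim_{\rho\downarrow0}D(\rho),
\]
when the limit exists. For a polyhedron, $\nu_k(\rho)$ is the fraction of the ball that projects into relative interiors of $k$-dimensional faces. For a polyhedral cone and $\theta^*=0$, these fractions are the conic intrinsic volumes, whose mean is the Gaussian statistical dimension \cite{ALMT}.

\paragraph{The lifted set.}
We record the cost of leaving the supporting hyperplane in an extra coordinate:
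\[
\cS\coloneqq\{(x,a)\in F\times[0,\infty):-2\inner{v,x}\le a^2\}\subseteq\R^{n+1}.
\]
This set is closed and contains the origin, but need not be convex. We say that $\C$ is \emph{flat} for $\theta^*$ if for each $u\in\K$ there are points $x_\sigma\in F$ with
\begin{equation}\label{eq:flat}
x_\sigma=\sigma u+o(\sigma)\quad\text{and}\quad\inner{v,x_\sigma}=o(\sigma^2)\qquad\text{as }\sigma\downarrow0 .
\end{equation}

\section{Main theorem: low noise limit for arbitrary convex sets}\label{sec:main}

\begin{theorem}[Low noise limit of risk]\label{thm:main}
Let $\C\subseteq\R^n$ be nonempty, closed and convex, and let $\theta^*\in\R^n$.
\begin{enumerate}[(a)]
\item \textup{(Gaussian noise.)} Let $Z\sim N(0,I_n)$. Let $\chi$ have the chi distribution with $n+2$ degrees of freedom, and let $U$ be uniform on $(0,1)$ and independent of $\chi$. For every $\sigma>0$,
\begin{equation}\label{eq:exact}
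\sigma^{-2}E(\hat\theta,\theta^*)=2\,\E D(\sigma\chi)-\E D(\sigma\chi\sqrt U).
\end{equation}
The left side converges as $\sigma\downarrow0$ if and only if $\delta_\C(\theta^*)$ exists, and its limit is then $\delta_\C(\theta^*)$.

\item \textup{(Any fixed noise law.)} We have
\begin{equation}\label{eq:anylaw}
\lim_{\sigma\downarrow0}\sigma^{-2}E(\hat\theta,\theta^*)
=\lim_{\sigma\downarrow0}\E\big[\norm Z^2-d((Z,0),\cS/\sigma)^2\big],
\end{equation}
where each limit exists if and only if the other does. Moreover, $m(t)\coloneqq\lim_{\sigma\downarrow0}\sigma^{-2}M(\hat\theta,\theta_t)$ exists for all $t\in(0,1]$ if and only if $e(t)\coloneqq\lim_{\sigma\downarrow0}\sigma^{-2}E(\hat\theta,\theta_t)$ exists for all $t\in(0,1]$. In that case $m$ is continuous and
\begin{equation}\label{eq:ray}
t\,e(t)=\int_0^tm(s)\,ds .
\end{equation}
For standard Gaussian noise, this gives $m(t)=\frac{d}{dt}[t\,\delta_\C(\theta_t)]$.

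\item \textup{(All noise laws.)} The following statements about $\sigma\downarrow0$ are equivalent:
\begin{enumerate}[(i)]
\item $\sigma^{-2}E(\hat\theta,\theta^*)$ converges for every noise law;
\item $\sigma^{-2}M(\hat\theta,\theta^*)$ converges for every noise law;
\item $\cS/\sigma$ converges to a set $\cL$.
\end{enumerate}
In that case $\cL$ is a closed convex cone. Writing $\Pi_\cL(z,0)=(P(z),a(z))\in\R^n\times\R$, we have
\begin{equation}\label{eq:cone}
\lim_{\sigma\downarrow0}\frac{M(\hat\theta,\theta^*)}{\sigma^2}=\E\norm{P(Z)}^2,\qquad
\lim_{\sigma\downarrow0}\frac{E(\hat\theta,\theta^*)}{\sigma^2}=\E\norm{\Pi_\cL(Z,0)}^2=\E\inner{Z,P(Z)} .
\end{equation}

\item \textup{(The polyhedral formula.)} For every noise law,
\[
\limsup_{\sigma\downarrow0}\sigma^{-2}M(\hat\theta,\theta^*)\le\limsup_{\sigma\downarrow0}\sigma^{-2}E(\hat\theta,\theta^*)\le\delta(\K).
\]
If $\C$ is flat for $\theta^*$, then \eqref{eq:FG} holds for every noise law. Conversely, if either normalized risk tends to $\delta(\K)$ for one noise law with support $\R^n$, then $\C$ is flat for $\theta^*$.
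\end{enumerate}
\end{theorem}

For a fixed noise law, the criterion for $E$ concerns the single point $\theta^*$, whereas the criterion for $M$ concerns the segment from $\theta_0$ to $\theta^*$.

The proof shows that the conditions in (c) are also equivalent to directional differentiability of $\Pi_\C$ at $\theta^*$, with derivative $P$. Thus (iii) is a geometric counterpart of the condition in \cite{Noll}, and its sufficiency is the delta method. What (c) adds is that convergence of either risk under all noise laws forces this condition. Fang and Guntuboyina expected that a general limit would not be the statistical dimension of a cone. By \eqref{eq:cone}, the excess risk limit does have this form, for a cone in $\R^{n+1}$ and the noise $(Z,0)$.

\begin{lemma}\label{lem:sufficient}
For every $\C$, the conditions in Theorem~\ref{thm:main}(c) hold for Lebesgue almost every $\theta^*$, with $P(z)=J(\theta^*)z$. They hold for every $\theta^*$ if $\C$ is semialgebraic or, more generally, definable in an o-minimal expansion of the real field. The set $\C$ is flat for $\theta^*$ if $\theta^*\in\C$, or if $F$ and $T_\C(\theta_0)$ agree near the origin.
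\end{lemma}

The last assertion recovers \eqref{eq:OH} and \eqref{eq:FG}. The semialgebraic case includes all the constraints named in the introduction. The risk reduction under misspecification found in \cite{FG} also extends to all convex sets, and for $M$ it is monotone in the amount of misspecification.

\begin{corollary}\label{cor:gap}
If $Z$ has support $\R^n$ and $F\not\subseteq v^\perp$, then $\limsup_{\sigma\downarrow0}\sigma^{-2}E(\hat\theta,\theta^*)<\delta(T_\C(\theta_0))$. For every noise law and every $\C$, the upper and lower limits of $\sigma^{-2}M(\hat\theta,\theta_t)$ as $\sigma\downarrow0$ are continuous and nonincreasing in $t>0$.
\end{corollary}

The excluded case $F\subseteq v^\perp$ has no gap at any $\sigma$, because then $\Pi_F(v+y)=\Pi_F(y)$.

\subsection{Proof of Theorem~\ref{thm:main}}

We use three lemmas. The first relates both risks to one convex function of the noise level and the amount of misspecification. For $t,\sigma>0$, set
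\begin{align*}
m_t(\sigma)&\coloneqq\sigma^{-2}M(\hat\theta,\theta_t),&
f_t(\sigma)&\coloneqq\sigma^{-1}\E\inner{Z,\Pi_F(tv+\sigma Z)},\\
e_t(\sigma)&\coloneqq\sigma^{-2}E(\hat\theta,\theta_t),&
g_t(\sigma)&\coloneqq\sigma^{-2}\E\psi(tv+\sigma Z).
\end{align*}

\begin{lemma}[Key lemma]\label{lem:key}
For every noise law, these four functions take values in $[0,\E\norm Z^2]$, and $\sigma^2g_t(\sigma)$ is convex in $(t,\sigma)$. Moreover,
\begin{gather}
e_t=2f_t-g_t,\qquad\partial_\sigma(\sigma^2g_t)=2\sigma f_t,\qquad m_t=e_t+t\,\partial_tg_t,\label{eq:diff}\\
g_t(\sigma)=\int_0^12s\,f_t(s\sigma)\,ds=\int_0^1e_t(s\sigma)\,ds=\int_0^1m_{st}(s\sigma)\,ds,\label{eq:int}\\
\lambda^{-2}m_t(\sigma)\le m_{\lambda t}(\lambda\sigma)\le m_t(\sigma)\qquad\text{for }\lambda\ge1.\label{eq:mono}
\end{gather}
\end{lemma}

The pointwise identity behind the last integral in \eqref{eq:int} appears in Pathak and Zhivotovskiy \cite[Lemma 2.2]{PZ}, where it is used to decompose Gaussian widths. The monotonicity behind \eqref{eq:mono} is familiar from gradient projection methods \cite{GB}.

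The second lemma turns the excess loss into the squared norm of a projection onto the lifted set.

\begin{lemma}[Lifting]\label{lem:lift}
\leavevmode
\begin{enumerate}[(1)]
\item The point $(z,0)$ has a unique nearest point $N_\sigma(z)$ in $\cS/\sigma$. Its $\R^n$ component is $P_\sigma(z)$, and
\[
\norm{N_\sigma(z)}^2=\ell_\sigma(z),\qquad d((z,0),\cS/\sigma)^2=\norm z^2-\psi_\sigma(z).
\]
\item Suppose $\sigma_j\to0$ and $\cS/\sigma_j\to A$. Then $A\subseteq\K\times[0,\infty)$, and $A=\{(h,a):a\ge0,\ q(h)\le a^2\}$ for a closed convex function $q:\R^n\to[0,\infty]$ with $q(0)=0$. For each $z$, the points $N_{\sigma_j}(z)$ converge to the unique point of $A$ nearest to $(z,0)$, and
\begin{equation}\label{eq:conj}
\psi_{\sigma_j}(z)\to\max_h\{2\inner{z,h}-\norm h^2-q(h)\}.
\end{equation}
\item If $\cS/\sigma$ converges as $\sigma\downarrow0$, its limit is a closed convex cone.
\end{enumerate}
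\end{lemma}

The third lemma is a special case of a theorem of Boulmezaoud, Cieutat and Daniilidis \cite{BCD}; see \cite{Vilches} for a version for proximal maps.

\begin{lemma}\label{lem:slope}
Let $\phi_1,\phi_2:\R^n\to[0,\infty)$ be convex, have Lipschitz gradients and vanish at $0$. If $\norm{\nabla\phi_1}=\norm{\nabla\phi_2}$ everywhere, then $\phi_1=\phi_2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin by showing that, for any noise law and fixed $t$, as $\sigma\downarrow0$,
\begin{equation}\label{eq:tauber}
e_t(\sigma)\to c\iff g_t(\sigma)\to c\iff f_t(\sigma)\to c .
\end{equation}
By \eqref{eq:int} and bounded convergence, each outer statement implies the middle one. Suppose $g_t\to c$. The derivative of the convex function $\sigma^2g_t(\sigma)$ lies between the slopes of adjacent chords. Hence, for $0<\epsilon<1$,
\[
\frac{g_t(\sigma)-(1-\epsilon)^2g_t((1-\epsilon)\sigma)}{2\epsilon}\le f_t(\sigma)\le\frac{(1+\epsilon)^2g_t((1+\epsilon)\sigma)-g_t(\sigma)}{2\epsilon}.
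\]
The two bounds tend to $c(1-\epsilon/2)$ and $c(1+\epsilon/2)$. Thus $f_t\to c$, and $e_t=2f_t-g_t\to c$.

\medskip\noindent\emph{Part (a).}
Gaussian integration by parts, applied to the Lipschitz map $\Pi_\C$, gives
\[
f_1(\sigma)=\E\tr J(\theta^*+\sigma Z).
\]
The identity $e^{-\norm z^2/2}=\int_{\norm z}^\infty\rho e^{-\rho^2/2}\,d\rho$ shows that the law of $Z$ is a mixture of the uniform laws on the balls $B_\rho(0)$. The mixing density is proportional to $\rho^{n+1}e^{-\rho^2/2}$, so it is the density of $\chi$. By Lemma~\ref{lem:steiner},
\begin{equation}\label{eq:fD}
f_1(\sigma)=\E D(\sigma\chi).
\end{equation}
Since $\sqrt U$ has density $2s$ on $(0,1)$, \eqref{eq:int} gives $g_1(\sigma)=\E D(\sigma\chi\sqrt U)$. Now \eqref{eq:exact} follows from $e_1=2f_1-g_1$. As $0\le D\le n$, it also follows that $D(\rho)\to c$ implies $e_1(\sigma)\to c$.

For the converse we use Karamata's Tauberian theorem \cite[Theorem 1.7.1$'$]{BGT}. It states the following. Let $V$ be continuous and nondecreasing on $[0,\infty)$, with $V(0)=0$ and $\hat V(\lambda)\coloneqq\int_0^\infty e^{-\lambda s}\,dV(s)<\infty$ for $\lambda>0$. If $\alpha>0$, $b\ge0$ and $\lambda^\alpha\hat V(\lambda)\to b$ as $\lambda\to\infty$, then $s^{-\alpha}V(s)\to b/\Gamma(1+\alpha)$ as $s\downarrow0$. We apply it to
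\[
V(s)\coloneqq\int_{B_{\sqrt s}(\theta^*)}\tr J(y)\,dy=\frac{(\pi s)^{n/2}}{\Gamma(1+n/2)}D(\sqrt s),
\]
which is nondecreasing because $\tr J\ge0$. With $\lambda=1/(2\sigma^2)$ we have $f_1(\sigma)=(\lambda/\pi)^{n/2}\hat V(\lambda)$. If $e_1\to c$, then $f_1\to c$ by \eqref{eq:tauber}, and therefore $D(\rho)\to c$. (This last step is the converse Fatou theorem for the heat equation; see \cite{Sarkar} and its references.)

\medskip\noindent\emph{Part (b).}
By Lemma~\ref{lem:lift}(1), the expectation on the right of \eqref{eq:anylaw} is $g_1(\sigma)$. The first claim is thus part of \eqref{eq:tauber}.

Let $\overline m(t)$ and $\underline m(t)$ be the upper and lower limits of $m_t(\sigma)$ as $\sigma\downarrow0$. By \eqref{eq:mono},
\begin{equation}\label{eq:mbar}
\lambda^{-2}\,\overline m(t)\le\overline m(\lambda t)\le\overline m(t)\qquad(\lambda\ge1),
\end{equation}
and the same holds for $\underline m$. Both functions are therefore continuous on $(0,\infty)$.

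Suppose $m$ exists on $(0,1]$. The last integral in \eqref{eq:int} gives $g_t(\sigma)\to\int_0^1m(st)\,ds$. By \eqref{eq:tauber}, $e(t)$ exists and satisfies \eqref{eq:ray}.

Suppose instead that $e$ exists on $(0,1]$. The convex functions $t\mapsto g_t(\sigma)$ converge pointwise to $e$, so $e$ is convex and is differentiable on a dense subset of $(0,1)$. At each point of differentiability, comparison with adjacent chords shows that $\partial_tg_t(\sigma)\to e'(t)$. By \eqref{eq:diff}, $m_t(\sigma)$ converges at these points. The continuous functions $\overline m$ and $\underline m$ thus agree on a dense subset of $(0,1]$, and hence on all of it.

\medskip\noindent\emph{Part (c).}
Assume (iii). By Lemma~\ref{lem:lift}, $\cL$ is a closed convex cone and $N_\sigma(z)\to\Pi_\cL(z,0)$ for all $z$. Dominated convergence, justified by \eqref{eq:dom}, gives (i), (ii) and the first two equalities in \eqref{eq:cone}. The third holds because $\norm{\Pi_\cL(y)}^2=\inner{y,\Pi_\cL(y)}$ for a closed convex cone.

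For the converses we use the following observation. Suppose that $0\le H_\sigma(z)\le\norm z^2$ and that $\E H_\sigma(Z)$ converges for every noise law. Then $H_\sigma$ converges pointwise. Indeed, fix $z$ and $\epsilon>0$, and let $Z$ equal $z$ with probability $\epsilon/(1+\epsilon)$ and $-\epsilon z$ otherwise. This law has mean zero, so
\[
H_\sigma(z)+\epsilon^{-1}H_\sigma(-\epsilon z)
\]
converges. The second term lies in $[0,\epsilon\norm z^2]$. The upper and lower limits of $H_\sigma(z)$ thus differ by at most $\epsilon\norm z^2$, and $\epsilon$ is arbitrary.

Under (i), $\E\psi_\sigma(Z)=g_1(\sigma)$ converges for every noise law by \eqref{eq:tauber}. Hence $\psi_\sigma$ converges pointwise.

Under (ii), the observation shows that $\norm{P_\sigma}$ converges pointwise. The functions $\psi_\sigma$ and their gradients $2P_\sigma$ vanish at $0$, and the gradients are $2$-Lipschitz. By the Arzel\`a--Ascoli theorem, every sequence $\sigma_j\to0$ has a subsequence along which both converge locally uniformly. Any two functions obtained in this way satisfy the hypotheses of Lemma~\ref{lem:slope}, so they coincide. Again $\psi_\sigma$ converges pointwise.

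In either case, let $A$ be a subsequential limit of $\cS/\sigma$, with function $q$ as in Lemma~\ref{lem:lift}(2). By \eqref{eq:conj}, the convex conjugate of $\norm\cdot^2+q$ does not depend on the subsequence. A closed proper convex function is determined by its conjugate, so neither does $A$. Compactness of set convergence gives (iii).

\medskip\noindent\emph{Part (d).}
Fix $z$ and put $p=\Pi_\K(z)$. The vector $z-p$ has norm at most $\norm z$ and a nonpositive inner product with each element of $\K$. Hence \eqref{eq:dom} gives
\[
\ell_\sigma(z)+\norm{P_\sigma(z)-p}^2\le\norm p^2+2\inner{z-p,P_\sigma(z)}\le\norm p^2+2\norm z\,d(P_\sigma(z),\K).
\]
The last distance is at most $\norm z$, and it tends to $0$ by Lemma~\ref{lem:lift}(2) and compactness. Taking expectations,
\begin{equation}\label{eq:defect}
e_1(\sigma)+\E\norm{P_\sigma(Z)-\Pi_\K(Z)}^2\le\delta(\K)+o(1).
\end{equation}
Since $m_1\le e_1$, this proves the upper bound.

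Suppose $\C$ is flat. For $u\in\K$ and $a\ge0$, take $x_\sigma$ as in \eqref{eq:flat}. The points
\[
\Big(x_\sigma/\sigma,\ \max\big\{a,\sqrt{-2\inner{v,x_\sigma}}/\sigma\big\}\Big)\in\cS/\sigma
\]
tend to $(u,a)$. With Lemma~\ref{lem:lift}(2), this shows that $\cS/\sigma\to\K\times[0,\infty)$. Then \eqref{eq:cone} reduces to \eqref{eq:FG}.

Conversely, suppose that $Z$ has support $\R^n$ and that $m_1$ or $e_1$ tends to $\delta(\K)$. By \eqref{eq:defect}, $\E\norm{P_\sigma(Z)-\Pi_\K(Z)}^2\to0$. The maps $P_\sigma-\Pi_\K$ are $2$-Lipschitz and every ball has positive probability, so $P_\sigma\to\Pi_\K$ pointwise. For $u\in\K$, put $x_\sigma=\sigma P_\sigma(u)\in F$. Then $x_\sigma/\sigma\to u$, and \eqref{eq:dom} gives
\[
0\le-\sigma^{-2}\inner{v,x_\sigma}\le\inner{u-P_\sigma(u),P_\sigma(u)}\to0 .
\]
This is \eqref{eq:flat}.
\end{proof}

\section{Examples}\label{sec:examples}

Throughout this section the noise is standard Gaussian.

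\subsection{Positive semidefinite cone}

Identify $\R^n$ with the symmetric $p\times p$ matrices under the Frobenius inner product. The next formula is the matrix analogue of the orthant formula in \cite[Corollary 4.1]{FG}. Its last term is the effect of curvature.

\begin{corollary}
Let $\C$ be the positive semidefinite cone. Let $\theta^*$ have eigenvalues $\lambda_1,\dots,\lambda_p$, of which $p_+$ are positive and $p_0$ are zero. The low noise limits of $\sigma^{-2}E$ and $\sigma^{-2}M$ are
\[
\frac{p_+(p_++1)}2+p_+p_0+\frac{p_0(p_0+1)}4+\sum_{\lambda_i>0>\lambda_j}\Big(\frac{\lambda_i}{\lambda_i-\lambda_j}\Big)^k,
\]
with $k=1$ and $k=2$ respectively.
\end{corollary}

\begin{proof}
Work in an eigenbasis of $\theta^*$. By Sun and Sun \cite{SS}, the directional derivative $P$ acts as follows. It keeps the positive--positive and positive--zero blocks, and projects the zero--zero block onto the positive semidefinite cone. It multiplies the entries $(i,j)$ and $(j,i)$ with $\lambda_i>0>\lambda_j$ by $\lambda_i/(\lambda_i-\lambda_j)$, and sets all other entries to zero. A self-dual cone has statistical dimension equal to half the ambient dimension \cite{ALMT}. Now apply \eqref{eq:cone}.
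\end{proof}

\subsection{Curved boundaries}

Let $w:\R^{n-1}\to[0,\infty]$ be closed and convex with $w(0)=0$, and consider
\[
\C_w\coloneqq\{(x,y)\in\R^{n-1}\times\R:y\le-w(x)/2\},\qquad\theta^*=(0,r),\quad r>0 .
\]
Here $\theta_0=0$. With $w_\sigma(h)\coloneqq\sigma^{-2}w(\sigma h)$,
\[
\cS/\sigma=\Big\{(h,y,a):a\ge0,\ -\frac{\sigma a^2}{2r}\le y\le-\frac{\sigma w_\sigma(h)}2\Big\}.
\]
Suppose $\sigma_j\to0$ and that $w_{\sigma_j}$ either equals $\bar w$ or tends to it locally uniformly. The display shows that
\begin{equation}\label{eq:graph}
\cS/\sigma_j\to\{(h,0,a):a\ge0,\ r\bar w(h)\le a^2\}.
\end{equation}
By Lemma~\ref{lem:lift}, the normalized risks $M$ and $E$ then tend along $\sigma_j$ to $\E\norm H^2$ and $\E[\norm H^2+r\bar w(H)]$, where
\[
H\coloneqq\argmin_h\{\norm{h-G}^2+r\bar w(h)\},\qquad G\sim N(0,I_{n-1}).
\]

If $w(x)=\sum_i\kappa_ix_i^2+o(\norm x^2)$, the two limits are $\sum_i(1+r\kappa_i)^{-2}$ and $\sum_i(1+r\kappa_i)^{-1}$. The second sum is the known divergence of the projection onto a smooth body \cite{Kato}. Since $\cL$ depends only on $\C$ near $\theta_0$, the case $\kappa_i=1$ recovers the formulas for the ball in \cite{FG}. If $w(x)=\norm x^\gamma$ with $\gamma>2$, then $\C_w$ is flat for $\theta^*$. Thus \eqref{eq:FG} can hold for a strictly convex set.

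Al-Ghattas \cite{AG} showed that shrinking a well-specified constraint can increase the risk at high noise, but not at order $\sigma^2$ as $\sigma\downarrow0$. Under misspecification this can happen at order $\sigma^2$, by an arbitrarily large factor.

\begin{proposition}[Risk reversal at low noise]
For every $\epsilon>0$ there are $n$, closed convex sets $\C_1\subseteq\C_2\subseteq\R^n$, and a point $\theta^*$ with the same projection on both, such that $\sigma^{-2}M$ tends to $1/4$ for $\C_1$ and to a limit below $\epsilon$ for $\C_2$.
\end{proposition}

\begin{proof}
Take $r=1$, write $x=(x_1,x')\in\R\times\R^k$, and put $\lambda=k^{1/3}$. Let $w_2(x)=(|x_1|+\lambda\norm{x'})^2$. Let $w_1(x)=x_1^2$ if $x'=0$, and $w_1(x)=\infty$ otherwise. The sets $\C_i=\C_{w_i}$ are nested, and \eqref{eq:graph} holds with $\bar w=w_i$. For $w_1$ we get $H=(G_1/2,0)$, so the limit is $1/4$.

For $w_2$, put $a=|H_1|+\lambda\norm{H'}$. The optimality conditions give $|H_1|=(|G_1|-a)_+$ and $\norm{H'}=(\norm{G'}-\lambda a)_+$. Since $a\ge\lambda\norm{H'}$, it follows that
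\[
\norm{H'}\le\frac{\norm{G'}}{1+\lambda^2},\qquad a\ge\frac{\lambda\norm{G'}}{1+\lambda^2}.
\]
Thus $\E\norm{H'}^2\le k^{-1/3}$, and $a\to\infty$ in probability as $k\to\infty$. Hence $\E\norm H^2\to0$.
\end{proof}

\subsection{Convergent risks without a limiting distribution}

The next example shows that parts (a) and (b) of Theorem~\ref{thm:main} cover cases that the delta method cannot reach.

\begin{proposition}\label{prop:spiral}
There are a closed convex set $\C\subseteq\R^3$ and $\theta^*\notin\C$ such that $\delta_\C(\theta_t)$ and both Gaussian risk limits exist for all $t>0$, while the conditions in Theorem~\ref{thm:main}(c) fail and $(\hat\theta(Y)-\theta_0)/\sigma$ does not converge in distribution.
\end{proposition}

\begin{proof}
For $x\in\R^2$ with polar angle $\vartheta$, let $u(x)=\norm x^2\cos(\vartheta-\log\norm x)$, with $u(0)=0$. If $Q_\sigma$ is the rotation through the angle $-\log\sigma$, then $u(\sigma x)=\sigma^2u(Q_\sigma x)$. Hence $\nabla u(x)=O(\norm x)$ and the Hessian of $u$ is bounded off the origin, so $\nabla u$ is Lipschitz. For small $\eta>0$, the function $w=\norm\cdot^2+\eta u$ is therefore convex and nonnegative. Take $\C=\C_w$ and any $r>0$.

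We have $w_\sigma=w\circ Q_\sigma$. Every sequence $\sigma_j\to0$ has a subsequence along which $Q_{\sigma_j}$ tends to a rotation $Q$, and then \eqref{eq:graph} holds with $\bar w=w\circ Q$. Since $G$ is rotation invariant, the resulting risk limits do not depend on $Q$. Both risks thus converge for every $r$, and $\delta_\C(\theta_t)$ exists by Theorem~\ref{thm:main}(a).

Every rotation $Q$ occurs along some sequence, and $w$ is not rotation invariant. So $\cS/\sigma$ does not converge. Finally, the locally uniform subsequential limits of $P_\sigma$ are continuous gradients of convex functions. By McCann's theorem \cite{McCann}, two such gradients that push the Gaussian law to the same measure agree almost everywhere, and hence everywhere. If $P_\sigma(Z)$ converged in distribution, $P_\sigma$ would therefore converge pointwise. This would imply condition (ii), a contradiction.
\end{proof}

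\section{Further discussion}\label{sec:discussion}

We continue to assume that $Z\sim N(0,I_n)$.

\subsection{Nonexistence of the limits}

A theorem about all convex sets has to include an existence criterion, because the risks can oscillate over the whole range allowed by Theorem~\ref{thm:main}(d). The following result is in the spirit of Zamfirescu's work on generic nondifferentiability of projections \cite{Zam}. By Proposition~\ref{prop:spiral}, nondifferentiability alone would not imply it.

\begin{proposition}
Fix $n\ge2$ and $\theta^*\in\R^n$. Let $\mathcal X$ be the space of nonempty compact convex sets not containing $\theta^*$, with the Hausdorff metric. For all $\C$ in a dense $G_\delta$ subset of $\mathcal X$, both normalized risks have lower limit $0$ and upper limit $n-1$ as $\sigma\downarrow0$.
\end{proposition}

\begin{proof}
The space $\mathcal X$ is open in a complete metric space, so Baire's theorem applies. For fixed $\sigma$, both risks are continuous in $\C$, by pointwise convergence of projections and \eqref{eq:dom}. Hence the sets
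\[
\mathcal U_k=\{\C:m_1(\sigma)>n-1-1/k\text{ for some }\sigma<1/k\},\qquad
\mathcal V_k=\{\C:e_1(\sigma)<1/k\text{ for some }\sigma<1/k\}
\]
are open. To see that they are dense, fix $\C\in\mathcal X$ and $0<\epsilon<1$.

The set $\C+(B_\epsilon(0)\cap v^\perp)$ still has $\theta_0$ as its point nearest to $\theta^*$. It is flat with $\K=v^\perp$, so it lies in every $\mathcal U_k$. In the convex hull of $\C$ and $\theta_\epsilon$, the point nearest to $\theta^*$ is $\theta_\epsilon$. Since $\inner{v,x-\theta_\epsilon}\le-\epsilon\norm v^2$ on the bounded set $\C$, this hull has $\K=\{0\}$, so it lies in every $\mathcal V_k$. Both modifications tend to $\C$ as $\epsilon\downarrow0$.

On $\bigcap_k(\mathcal U_k\cap\mathcal V_k)$, the claim follows from $0\le m_1\le e_1$ and $\limsup e_1\le\delta(\K)\le n-1$.
\end{proof}

\subsection{Polyhedral approximation}

As observed in \cite{FG}, formula \eqref{eq:FG} is not stable when polyhedra $\C_j$ converge to $\C$. It becomes stable after averaging over the mean. If $\xi$ is uniform on the unit sphere, the divergence theorem gives
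\begin{equation}\label{eq:sphere}
D(\rho)=\frac n\rho\,\E\inner{\xi,\Pi_\C(\theta^*+\rho\xi)},
\end{equation}
and the right side is continuous in $\C$. Let $\K_j(y)$ be the cone in \eqref{eq:FG} for the set $\C_j$ and the mean $y$. By Lemma~\ref{lem:sufficient} and \eqref{eq:cone}, $\delta(\K_j(y))$ is the divergence of $\Pi_{\C_j}$ at almost every $y$. Theorem~\ref{thm:main}(a) can therefore be written as
\[
\lim_{\sigma\downarrow0}\frac{E(\hat\theta,\theta^*)}{\sigma^2}=\lim_{\rho\downarrow0}\lim_{j\to\infty}\frac1{\vol B_\rho(\theta^*)}\int_{B_\rho(\theta^*)}\delta(\K_j(y))\,dy ,
\]
whenever either side exists.

\subsection{Maximum normalized risk}

Fang and Guntuboyina also asked about risk bounds that depend on $\sigma$, and about the supremum of the normalized risk. By \eqref{eq:dom} and \eqref{eq:fD}, we have $\sigma^{-2}(M+E)\le2\,\E D(\sigma\chi)$ for all $\sigma$. For polyhedra this bound is exact in the low noise limit. The function $D$ also determines the supremum of the normalized excess risk up to universal constants.

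\begin{proposition}
For every nonempty closed convex $\C$ and every $\theta^*$,
\[
\frac1\pi\sup_{\rho>0}D(\rho)\le\sup_{\sigma>0}\frac{E(\hat\theta,\theta^*)}{\sigma^2}\le2\sup_{\rho>0}D(\rho).
\]
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{eq:exact}. The function $\Psi(\rho)=\E\psi(v+\rho\xi)$ is convex and nonnegative, and $\Psi'(\rho)=2\rho D(\rho)/n$ by \eqref{eq:sphere}. Put $\mu=\E\norm Z$. Since $\norm Z\ge\norm Z_1/\sqrt n$, we have $\mu^2\ge2n/\pi$. For $\sigma=2\rho/\mu$, Jensen's inequality gives
\[
\sigma^2g_1(\sigma)=\E\Psi(\sigma\norm Z)\ge\Psi(2\rho)\ge\rho\Psi'(\rho)=2\rho^2D(\rho)/n .
\]
Thus $g_1(\sigma)\ge D(\rho)/\pi$. By \eqref{eq:int}, $g_1(\sigma)$ is an average of values of $e_1$.
\end{proof}

\appendix

\section{Proofs for Sections~\ref{sec:background} and~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:steiner}]
The map $\Pi_\C$ is the $1$-Lipschitz gradient of a convex function. So for almost every $y$, the matrix $J(y)$ is symmetric with eigenvalues $p_1(y),\dots,p_n(y)\in[0,1]$. The map $\Phi_s$ is Lipschitz. It is injective because $\inner{\Phi_s(y)-\Phi_s(y'),y-y'}\ge s\norm{y-y'}^2$. By the area formula,
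\[
\vol\Phi_s(B_\rho(\theta^*))=\int_{B_\rho(\theta^*)}\prod_{i=1}^n\big(p_i(y)+s(1-p_i(y))\big)\,dy .
\]
The integrand equals $\sum_k\mathbb P(X_y=k)s^{n-k}$, where $X_y$ is a sum of independent Bernoulli variables with means $p_i(y)$. Hence $\nu_k(\rho)$ is the average of $\mathbb P(X_y=k)$ over the ball, and $D(\rho)$ is the average of $\E X_y=\tr J(y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $y=tv+\sigma Z$ and $x=\Pi_F(y)$, so that $\norm x\le\sigma\norm Z$. We have
\[
\sigma^2e_t=\E[\norm x^2-2t\inner{v,x}],\qquad\psi(y)=2t\inner{v,x}+2\sigma\inner{Z,x}-\norm x^2 .
\]
Therefore $e_t+g_t=2f_t$. The stated ranges follow from this identity, from \eqref{eq:dom} with $tv$ in place of $v$, and from $0\le\psi(y)\le\sigma^2\norm Z^2$. Convexity is inherited from $\psi$. The bound on $\norm x$ allows differentiation under the expectation, which gives
\[
\partial_\sigma\E\psi(y)=2\E\inner{Z,x}=2\sigma f_t,\qquad t\,\partial_t\E\psi(y)=2t\,\E\inner{v,x}=\sigma^2(m_t-e_t).
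\]
This proves \eqref{eq:diff}. It also shows that $\partial_\sigma(\sigma g_t)=2f_t-g_t=e_t$. Since $g_t$ is bounded, integrating the derivatives of $\sigma^2g_t$ and $\sigma g_t$ from $0$ gives the first two formulas in \eqref{eq:int}. For the third, note that
\[
\frac d{ds}\frac{\psi(sy)}s=\frac{2\inner{sy,\Pi_F(sy)}-\psi(sy)}{s^2}=\frac{\norm{\Pi_F(sy)}^2}{s^2},
\]
and that $0\le\psi(sy)/s\le s\norm y^2$. Integrate over $s\in(0,1)$, take expectations and divide by $\sigma^2$.

For \eqref{eq:mono}, let $x'=\Pi_F(\lambda y)$. By \eqref{eq:opt}, $\inner{y-x,x'-x}\le0$ and $\inner{\lambda y-x',x-x'}\le0$. Adding $\lambda$ times the first inequality to the second gives $\inner{x'-\lambda x,x'-x}\le0$. The Cauchy--Schwarz inequality then yields
\[
(\norm{x'}-\lambda\norm x)(\norm{x'}-\norm x)\le0 .
\]
So $\norm x\le\norm{x'}\le\lambda\norm x$. Square, take expectations and divide by $\lambda^2\sigma^2$.
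\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $q_\sigma(h)=-2\inner{v,h}/\sigma$ if $\sigma h\in F$, and $q_\sigma(h)=\infty$ otherwise. This function is closed, convex and nonnegative, with $q_\sigma(0)=0$, and
\[
\cS/\sigma=\{(h,a):a\ge0,\ q_\sigma(h)\le a^2\}.
\]

(1) To minimize $\norm{h-z}^2+a^2$ over this set, we must take $a^2=q_\sigma(h)$. For $x=\sigma h\in F$,
\[
\norm{h-z}^2+q_\sigma(h)=\norm z^2-\sigma^{-2}\big(2\inner{v+\sigma z,x}-\norm x^2\big).
\]
The unique minimizer is $h=P_\sigma(z)$, the minimum is $\norm z^2-\psi_\sigma(z)$, and $\norm h^2+q_\sigma(h)=\ell_\sigma(z)$ at the minimizer.

(2) Suppose $(h_j,a_j)\in\cS/\sigma_j$ tends to $(h,a)$. Then $h\in T_\C(\theta_0)$, and $0\le-2\inner{v,h_j}\le\sigma_ja_j^2\to0$. Hence $h\in\K$.

The homeomorphism $(h,a)\mapsto(h,a^2)$ of $\R^n\times[0,\infty)$ maps $\cS/\sigma_j$ onto the epigraph of $q_{\sigma_j}$. These epigraphs are convex, contain the origin, and are preserved by increasing the last coordinate. Their limit, which is the image of $A$, is closed and has the same three properties. It is therefore the epigraph of a function $q$ as described.

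The function $\norm{h-z}^2+q(h)$ has a unique minimizer, so $(z,0)$ has a unique nearest point in $A$. The sequence $N_{\sigma_j}(z)$ is bounded by \eqref{eq:dom}. Each of its cluster points lies in $A$, at distance $d((z,0),A)$ from $(z,0)$. Hence it converges to that nearest point. Convergence of the distances gives \eqref{eq:conj}.

(3) For $\lambda>0$, the limit $\cL$ satisfies $\lambda\cL=\lim\cS/(\sigma/\lambda)=\cL$. The part of $\cL$ where $a>0$ thus consists of the positive multiples of the convex set $\{q\le1\}\times\{1\}$, so it is convex. Its closure is $\cL$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Put $\phi=\phi_1+\phi_2$. Let $x(s)$, $s\ge0$, solve $x'=-\nabla\phi(x)$ from an arbitrary starting point. Along this curve, $\phi_1-\phi_2$ has derivative $\norm{\nabla\phi_2}^2-\norm{\nabla\phi_1}^2=0$, so it equals a constant $c$. By convexity and $\phi(0)=0$,
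\[
\frac d{ds}\frac{\norm{x(s)}^2}2=-\inner{\nabla\phi(x(s)),x(s)}\le-\phi(x(s))\le-|c| .
\]
Since this holds for all $s\ge0$, we must have $c=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sufficient}]
By \eqref{eq:dom}, condition (ii) holds whenever $P_\sigma$ converges pointwise. By Rademacher's theorem, for almost every $\theta^*$ we have $P_\sigma(z)\to J(\theta^*)z$ for all $z$. If $\C$ is definable, then for fixed $z$ each coordinate of $\sigma\mapsto P_\sigma(z)$ is a bounded definable function. A definable function on $(0,\infty)$ is monotone on some interval $(0,\epsilon)$ \cite[Chapter 3]{vdD}, so each coordinate converges.

If $\theta^*\in\C$, then $v=0$ and the sets $F/\sigma$ increase, as $\sigma\downarrow0$, to a dense subset of $\K$. So $x_\sigma=\Pi_F(\sigma u)$ satisfies \eqref{eq:flat}. If $F$ and $T_\C(\theta_0)$ agree near the origin, take $x_\sigma=\sigma u$ for small $\sigma$.
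\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Put $T=T_\C(\theta_0)$. Since $\K\subseteq T$ are closed convex cones,
\[
\delta(T)-\delta(\K)=\E[d(Z,\K)^2-d(Z,T)^2].
\]
The integrand is continuous and nonnegative. It is positive on $T\setminus\K$, which is nonempty when $F\not\subseteq v^\perp$. Full support gives $\delta(\K)<\delta(T)$, and Theorem~\ref{thm:main}(d) applies. The second assertion follows from \eqref{eq:mbar} and its analogue for $\underline m$.
\end{proof}

\end{document}
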